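# The Optimal Deterministic Rate of Viscosity Selection for Regular Split Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a deterministic black-box method can approach, in norm, the viscosity-selected solution of a regular split variational inclusion problem in an infinite-dimensional Hilbert space. Suppose that the linear operator has norm at most one, the zero sets are linearly regular with constant $\kappa\ge2$, the monotone operators are metrically subregular with constant $\nu>0$, and the viscosity mapping is a $c$-contraction. With $n$ oracle calls whose resolvent parameters add up to at most $S\ge\nu n$, the optimal normalized worst-case error is, up to absolute constants,
$$\min\Big\{1,\ \frac{\kappa}{1-c}\Big(\frac1n+\sqrt{\frac{\nu}{S}}\Big)\Big\}.$$
Hence, when the resolvent parameters are bounded, no deterministic use of inertia, conjugate gradient-like directions or adaptive step lengths improves the order $n^{-1/2}$. Growing parameters give the order $n^{-1}$. The upper bound comes from a contraction algorithm that needs no operator norm and no line search, and that converges strongly on every solvable problem, regular or not. We also show that Halpern's iteration has the optimal order, among deterministic methods, for finding the nearest fixed point of a nonexpansive retraction.

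**MSC:** 47H05; 47J25; 65K15; 90C60

**Keywords:** Contraction algorithms, Oracle complexity, Rate of strong convergence, Split variational inclusion problem, Viscosity iteration

## 1. INTRODUCTION

Let $F_1$ and $F_2$ be maximal monotone operators on real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $B:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inclusion problem (SVIP) [4, 15] is
$$\text{find } t\in\mathcal H_1 \text{ with } 0\in F_1(t) \text{ and } 0\in F_2(Bt). \tag{1.1}$$
It contains the split feasibility problem [6] and the split minimization problem. Its solution set $\Omega$, assumed nonempty, is closed and convex. Given a $c$-contraction $f$ of $\mathcal H_1$, with $0\le c<1$, the *viscosity-selected solution* [14] is the unique point satisfying
$$z=P_\Omega f(z). \tag{1.2}$$

Write $J^F_\zeta=(I+\zeta F)^{-1}$. The basic scheme for (1.2) is
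$$t_{n+1}=\alpha_nf(t_n)+(1-\alpha_n)J_\zeta^{F_1}\big(t_n-\lambda B^*(I-J_\zeta^{F_2})Bt_n\big). \tag{1.3}$$
For constant $f$ it is due to Byrne et al. [4], following Halpern [9]. Many devices have been proposed to speed it up. Tan et al. [23] use inertia and a contraction step, and Zhang and Ma [26] add a conjugate gradient-like direction. Sitthithakerngkiet, Ahmad, Ali and Berinde [22], whose paper is our starting point, combine alternating inertia, Iiduka's three-term direction [10] and adaptive step lengths. They prove that their four algorithms converge strongly to (1.2).

**Remark 1.1.** The following results leave open whether convergence to (1.2) can be accelerated.

(i) The theorems of [22] give no rate. The test problems there have a unique solution, so they do not measure the cost of selection.

(ii) The known $O(1/n)$ estimates for Halpern and viscosity iterations [13, 21], and the matching lower bounds [11, 20], concern the fixed point residual rather than $\|t_n-z\|$.

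(iii) Under regularity assumptions, *some* solution can be found at a linear rate [5, 12, 24]. That solution is in general different from $z$.

We settle the question for deterministic methods under the usual regularity assumptions (Definition 2.1). Suppose that $\|B\|\le1$, that the regularity constants are $\kappa\ge2$ and $\nu>0$, and that $\|z\|$ and $\|f(z)-z\|$ are at most $R$. Allow $n$ oracle calls, with adaptively chosen resolvent parameters of sum at most $S\ge\nu n$. Theorem 4.7 shows that, in $\ell^2$, the least possible worst-case distance from the output to $z$ has the exact order
$$R\,\min\Big\{1,\ \frac{\kappa}{1-c}\Big(\frac1n+\sqrt{\frac{\nu}{S}}\Big)\Big\}. \tag{1.4}$$

The exponent of convergence is therefore governed by the resolvent parameter $\zeta$, which (1.3) and the algorithms of [22] keep fixed. For every deterministic method with bounded parameters there is even a single regular problem on which the error is at least of order $n^{-1/2}\ln^{-2}n$ for all large $n$ (Theorem 4.4). On that problem, one resolvent evaluation gives an exact solution of (1.1). In the other direction, Algorithm 1 below converges to $z$ at the rate $O(1/n)$ on every regular problem when $\sum_n1/\zeta_n<\infty$.

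The closest earlier results are as follows. Pang [19] obtained rates for Haugazeau-type half-space methods under linear regularity. When the *projections* onto the zero sets and a bound for $\|B\|$ are available, the rate $O(1/n)$ follows from accelerated primal-dual methods [3, 7]. Related lower bounds for convex optimization appear in [18, 25]. Our algorithm borrows its growing metric from [3, 7] and its separation step from projective splitting [1, 8]. Our lower bounds use the resisting oracle and the max-type constraints of Nemirovsky and Yudin [17], and the term $1/n$ adapts the classical argument for linear equations [16]. The main new ingredient is the monotone operator (4.2), whose resolvents disclose only one constraint per call.

## 2. PRELIMINARIES

On $\mathcal K=\mathcal H_1\times\mathcal H_2$ put
$$At=(t,Bt),\qquad F=F_1\times F_2,\qquad J_\zeta=J_\zeta^{F_1}\times J_\zeta^{F_2},\qquad Z=F^{-1}(0).$$
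Then $\Omega=A^{-1}(Z)$ and $\|A\|\le L:=\sqrt{1+\|B\|^2}$. We also write
$$G=I-f,\qquad \mu=1-c,\qquad \Delta=\|Gz\|.$$
The mapping $G$ is $\mu$-strongly monotone and $2$-Lipschitz, and (1.2) means that $z\in\Omega$ and
$$\langle Gz,t-z\rangle\ge0\qquad\forall t\in\Omega. \tag{2.1}$$

**Definition 2.1.** Problem (1.1) is *$(\kappa,\nu)$-regular* if
$$\operatorname{dist}(t,\Omega)\le\kappa\operatorname{dist}(At,Z)\qquad\forall t\in\mathcal H_1, \tag{2.2}$$
$$\operatorname{dist}(y,Z)\le\nu\|b\|\qquad\text{whenever } b\in F(y). \tag{2.3}$$
It is *locally regular* if, for some $\kappa$ and $\nu$, these inequalities hold for $t$ near $z$ and $y$ near $Az$.

Condition (2.2) is linear regularity of the zero sets, and (2.3) is metric subregularity of the operators. Neither involves a resolvent parameter.

**Definition 2.2.** A *call* evaluates one of $f$, $B$, $B^*$, $J_\zeta^{F_1}$, $J_\zeta^{F_2}$ at an arbitrary point, with an arbitrary $\zeta>0$. A *deterministic method* chooses each call and each output as an arbitrary function of the previous answers. It is an *$(n,S)$-method* if, whatever the answers, it makes at most $n$ calls, its resolvent parameters add up to at most $S$, and it then returns one point.

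No restriction is placed on memory or on computation between calls, and the outputs need not lie in the span of the answers.

**Lemma 2.3** ([2]). (i) A continuous monotone mapping defined on a whole Hilbert space is maximal monotone.

(ii) If $F$ is maximal monotone, then $J^F_\zeta$ is everywhere defined and firmly nonexpansive, with fixed point set $F^{-1}(0)$. Moreover, $b_n\in F(y_n)$, $y_n\rightharpoonup y$ and $b_n\to0$ imply $0\in F(y)$.

(iii) If $Z$ is closed and convex and $y\in Z$, then $\partial\operatorname{dist}(\cdot,Z)(y)=\{p\in N_Z(y):\|p\|\le1\}$.

**Lemma 2.4.** *If (2.2) holds near $z$, then there is $p^*\in\mathcal K$ such that*
$$A^*p^*=-Gz,\qquad\|p^*\|\le\kappa\Delta,\qquad\langle p^*,y-Az\rangle\le\kappa\Delta\operatorname{dist}(y,Z)\quad\forall y\in\mathcal K.$$

*Proof.* For $t$ near $z$, (2.1) and (2.2) give
$$\langle Gz,t-z\rangle\ge\langle Gz,t-P_\Omega t\rangle\ge-\kappa\Delta\operatorname{dist}(At,Z).$$
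Thus $z$ is a local, hence global, minimizer of the continuous convex function $\langle Gz,\cdot\rangle+\kappa\Delta\operatorname{dist}(A\,\cdot,Z)$. The chain rule and Lemma 2.3(iii) give $p^*\in N_Z(Az)$ with the first two properties. The third follows from $\langle p^*,y-Az\rangle\le\langle p^*,y-P_Zy\rangle$. ∎

## 3. THE ALGORITHM AND ITS STRONG CONVERGENCE RESULTS

**Assumption 3.1.** The operators $F_1,F_2$ are maximal monotone, $B$ is bounded and linear, $\Omega\ne\emptyset$, and $f$ is a $c$-contraction with known $c$. The parameters satisfy $\eta>0$ and $\zeta_n\ge2\eta$ for all $n\ge0$.

---

**Algorithm 1**

**Initialization:** Choose $t_0\in\mathcal H_1$. Set $p_0=0\in\mathcal K$, $\Gamma_0=16$, $\lambda_0=1$ and $n=0$.

**Step 1.** Put $\alpha_n=\sqrt{\lambda_n/\Gamma_n}$ and $\sigma_n=\sqrt{\lambda_n\Gamma_n}$. Compute
$$g_n=Gt_n+A^*p_n,\qquad h_n=t_n-\alpha_ng_n.$$

**Step 2.** Compute
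$$q_n=\Big(1-\frac{\eta}{\zeta_n}\Big)\sigma_n\,(I-J_{\zeta_n})\Big(At_n+\frac{p_n}{\sigma_n}\Big),\qquad s_n=\frac{q_n-p_n}{\sigma_n}.$$

**Step 3.** Compute $d_n=Gh_n+A^*q_n$, $r_n=s_n-\alpha_nAg_n$ and
$$\phi_n=\tfrac12\big(\alpha_n\|g_n\|^2+\sigma_n\|s_n\|^2\big),\qquad\theta_n=\min\Big\{1,\frac{\phi_n}{\alpha_n\|d_n\|^2+\sigma_n\|r_n\|^2}\Big\},$$
with $\theta_n=1$ if the denominator vanishes. Put $\beta_n=\theta_n\sigma_n$.

**Step 4.** Set
$$\Gamma_{n+1}=\Gamma_n+\mu\beta_n,\qquad t_{n+1}=\frac{\Gamma_nt_n+\mu\beta_nh_n-\beta_nd_n}{\Gamma_{n+1}},\qquad p_{n+1}=p_n+\beta_nr_n.$$
Set $\lambda_{n+1}=\lambda_n/2$ if $\theta_n<1/8$, and $\lambda_{n+1}=\lambda_n$ otherwise. Increase $n$ by one and return to Step 1.

---

An iteration makes eight calls: one to each resolvent and two to each of $f$, $B$ and $B^*$. No step is rejected. The memory variable obeys the three-term recursion
$$p_{n+1}=\theta_nq_n+(1-\theta_n)p_n-\theta_n\lambda_nAg_n.$$
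Unlike the three-term direction of [22], it is not forced to act as a vanishing perturbation.

We first estimate the step lengths.

**Lemma 3.2.** *For all $n\ge0$,*
$$\alpha_n\langle d_n,g_n\rangle+\sigma_n\langle r_n,s_n\rangle\ge\phi_n, \tag{3.1}$$
$$\frac1{2L^2}\le\lambda_n\le1,\qquad\sqrt{\Gamma_n}\ge\frac{\mu n}{24L}. \tag{3.2}$$
*In particular, $\alpha_n\to0$ and $\sigma_n\to\infty$.*

*Proof.* Give $\mathcal H_1\times\mathcal K$ the Hilbert norm $|(x,y)|^2=\alpha_n\|x\|^2+\sigma_n\|y\|^2$. Then $(d_n,r_n)=U+V+W$, where
$$U=(g_n,s_n),\qquad V=(\sigma_nA^*s_n,-\alpha_nAg_n),\qquad W=(Gh_n-Gt_n,0).$$
We have $|U|^2=2\phi_n$ and $V\perp U$. Since $\alpha_n\sigma_n=\lambda_n$ and $\alpha_n\le1/4$, we also have $|V|^2\le\lambda_nL^2|U|^2$ and $|W|\le|U|/2$. The inner product of $U+V+W$ with $U$ is thus at least $|U|^2/2$, which is (3.1).

If $\lambda_nL^2\le1$, then $|U+V+W|\le(\sqrt2+\frac12)|U|\le2|U|$, and so $\theta_n\ge1/8$. Hence $\lambda_n\ge1/(2L^2)$ for all $n$, and $\theta_n<1/8$ for at most $1+2\log_2L\le3L$ indices.

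For every $n$ we have $\Gamma_{n+1}\le\Gamma_n+\sqrt{\Gamma_n}\le\frac54\Gamma_n$. If $\theta_n\ge1/8$, it follows that
$$\sqrt{\Gamma_{n+1}}-\sqrt{\Gamma_n}=\frac{\mu\theta_n\sqrt{\lambda_n\Gamma_n}}{\sqrt{\Gamma_{n+1}}+\sqrt{\Gamma_n}}\ge\frac{\mu}{8\sqrt2\,(1+\sqrt{5/4})L}\ge\frac{\mu}{24L}.$$
Therefore $\sqrt{\Gamma_n}\ge4+\mu(n-3L)/(24L)\ge\mu n/(24L)$. ∎

For the analysis, put
$$y_n=J_{\zeta_n}\Big(At_n+\frac{p_n}{\sigma_n}\Big),\qquad b_n=\frac1{\zeta_n}\Big(At_n+\frac{p_n}{\sigma_n}-y_n\Big)\in F(y_n).$$
Step 2 gives
$$q_n=\sigma_n(\zeta_n-\eta)b_n,\qquad At_n-s_n=y_n+\eta b_n. \tag{3.3}$$

**Lemma 3.3.** *For $p\in\mathcal K$ let $E_n(p)=\Gamma_n\|t_n-z\|^2+\|p_n-p\|^2$. Then*
$$E_{n+1}(p)\le E_n(p)+\beta_n\chi_n(p), \tag{3.4}$$
*where*
$$\chi_n(p)=-2\langle Gz+A^*p,h_n-z\rangle+2\langle p,y_n+\eta b_n-Az\rangle-\phi_n-\mu\|h_n-z\|^2-\eta\sigma_n\zeta_n\|b_n\|^2.$$

*Proof.* The point $t_{n+1}$ is a convex combination of $t_n-\beta_nd_n/\Gamma_n$ and $h_n$. Hence
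$$\Gamma_{n+1}\|t_{n+1}-z\|^2\le\Gamma_n\|t_n-z-\beta_nd_n/\Gamma_n\|^2+\mu\beta_n\|h_n-z\|^2.$$
Since $\sigma_n/\Gamma_n=\alpha_n$, the choice of $\theta_n$ gives $\beta_n^2(\|d_n\|^2/\Gamma_n+\|r_n\|^2)\le\beta_n\phi_n$. Expanding the squares, we obtain
$$E_{n+1}(p)\le E_n(p)+\beta_n\big(\phi_n+\mu\|h_n-z\|^2-2X_n\big), \tag{3.5}$$
where $X_n=\langle d_n,t_n-z\rangle-\langle r_n,p_n-p\rangle$.

Now $t_n-h_n=\alpha_ng_n$ and $q_n-p_n=\sigma_ns_n$, while (3.3) gives $r_n=Ah_n-y_n-\eta b_n$. By (3.1),
$$\begin{aligned}X_n&\ge\phi_n+\langle d_n,h_n-z\rangle-\langle r_n,q_n-p\rangle\\&=\phi_n+\langle Gh_n+A^*p,h_n-z\rangle+\langle q_n-p,\,y_n+\eta b_n-Az\rangle.\end{aligned}$$
Strong monotonicity gives $\langle Gh_n,h_n-z\rangle\ge\langle Gz,h_n-z\rangle+\mu\|h_n-z\|^2$. Since $0\in F(Az)$, we have $\langle b_n,y_n-Az\rangle\ge0$. Together with (3.3) and $\zeta_n-\eta\ge\zeta_n/2$, this yields
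$$\langle q_n,y_n+\eta b_n-Az\rangle\ge\tfrac12\eta\sigma_n\zeta_n\|b_n\|^2.$$
Substitution in (3.5) proves (3.4). ∎

The next theorem needs neither regularity nor a boundedness assumption.

**Theorem 3.4.** *Under Assumption 3.1, the sequence $\{t_n\}$ of Algorithm 1 converges strongly to $z=P_\Omega f(z)$. Moreover, $y_n\to Az$.*

*Proof.* We claim that $\limsup_n\chi_n(0)\le0$. Otherwise there are $\varepsilon>0$ and a subsequence along which
$$\varepsilon+\phi_n+\mu\|h_n-z\|^2+\eta\sigma_n\zeta_n\|b_n\|^2\le-2\langle Gz,h_n-z\rangle. \tag{3.6}$$
Along it, $\|h_n-z\|\le2\Delta/\mu$, so $\phi_n$ and $\sigma_n\|b_n\|^2$ are bounded. By Lemma 3.2,
$$b_n\to0,\qquad\|s_n\|^2\le2\phi_n/\sigma_n\to0,\qquad\|t_n-h_n\|^2\le2\alpha_n\phi_n\to0.$$
Pass to a further subsequence with $h_n\rightharpoonup\bar h$. By (3.3), $y_n\rightharpoonup A\bar h$, so $\bar h\in\Omega$ by Lemma 2.3(ii). Then (3.6) gives $\langle Gz,\bar h-z\rangle\le-\varepsilon/2$, contrary to (2.1). This proves the claim.

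Since $\sum_{k<n}\beta_k=(\Gamma_n-16)/\mu\to\infty$, the claim and (3.4) imply $E_n(0)/\Gamma_n\to0$. Thus $t_n\to z$ and, by (3.2), $p_n/\sigma_n\to0$. Finally,
$$\|y_n-Az\|\le\|At_n+p_n/\sigma_n-Az\|\to0.\qquad∎$$

**Theorem 3.5.** *Suppose that Assumption 3.1 holds and that the problem is $(\kappa,\nu)$-regular. Then, for all $n\ge1$,*
$$\|t_n-z\|\le\frac{24L}{(1-c)n}\left[16\|t_0-z\|^2+\kappa^2\Delta^2\Big(1+\frac{(\nu+\eta)^2}{\eta}\sum_{k<n}\frac1{\zeta_k}\Big)\right]^{1/2}. \tag{3.7}$$
*If the problem is only locally regular, then $\|t_n-z\|=O\big(n^{-1}(1+\sum_{k<n}\zeta_k^{-1})^{1/2}\big)$, with a constant depending on the problem and the run.*

*Proof.* Take $p^*$ from Lemma 2.4. By (2.3),
$$\chi_n(p^*)\le2\kappa\Delta(\nu+\eta)\|b_n\|-\eta\sigma_n\zeta_n\|b_n\|^2\le\frac{\kappa^2\Delta^2(\nu+\eta)^2}{\eta\sigma_n\zeta_n}. \tag{3.8}$$
Sum (3.4), using $\beta_n\le\sigma_n$ and $E_0(p^*)\le16\|t_0-z\|^2+\kappa^2\Delta^2$. This bounds $E_n(p^*)$ by the bracket in (3.7), and (3.2) gives (3.7).

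In the local case, Lemma 2.4 still applies, and (3.8) holds for all large $n$ because $y_n\to Az$. We sum from that index onward. ∎

On regular problems, the choice $\zeta_n=2\eta(n+1)^\gamma$ thus gives the rate $O(n^{-(1+\gamma)/2})$ for $0\le\gamma<1$ and $O(1/n)$ for $\gamma>1$. It requires no knowledge of $\|B\|$, $\kappa$ or $\nu$.

## 4. LOWER BOUNDS AND OPTIMALITY

In this section $\mathcal H_1=\mathcal H_2=\mathcal H:=\mathbb R\times\ell^2$, with points $(\tau,x)$.

### 4.1. A MONOTONE OPERATOR THAT HIDES ITS CONSTRAINTS

Let $\{e_k\}_{k\ge1}$ be orthonormal in $\ell^2$. Take *masses* $m_k\ge1$ and *levels* $a_1\ge a_2\ge\cdots\ge0$ with $a_k\to0$. For $(\tau,x)\in\mathcal H$ define
$$v_k=\frac{\langle x,e_k\rangle}{\sqrt{m_k}}+a_k,\qquad w_0=\tau,\qquad j_k=2(v_k-w_{k-1})_+,\qquad w_k=w_{k-1}+j_k, \tag{4.1}$$
and
$$\Phi(\tau,x)=\Big(-\sum_{k\ge1}j_k,\ \sum_{k\ge1}\frac{j_k}{\sqrt{m_k}}\,e_k\Big). \tag{4.2}$$
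Let $\Phi_K$ be the mapping obtained by stopping both sums at $k=K$. The recursion visits the numbers $v_k$ in order and reflects the running value $w$ in each one that exceeds it.

**Lemma 4.1.** *The mappings $\Phi_K$ and $\Phi$ are everywhere defined and maximal monotone. Moreover:*

(i) *$\Phi^{-1}(0)=\{(\tau,x):v_k(x)\le\tau\ \ \forall k\}$;*

(ii) *$\operatorname{dist}(y,\Phi^{-1}(0))\le\|\Phi(y)\|$ for all $y\in\mathcal H$;*

(iii) *for $\zeta\ge1$, the mapping $2J_\zeta^\Phi-I$ is a nonexpansive retraction onto $\Phi^{-1}(0)$.*

*Proof.* Each $\Phi_K$ is continuous. Let $\delta$ denote the difference between the values of a quantity at two points. The positive part is firmly nonexpansive on $\mathbb R$, so
$$\delta j_k\,\delta v_k\ge\delta j_k\,\delta w_{k-1}+\tfrac12(\delta j_k)^2=\tfrac12(\delta w_k)^2-\tfrac12(\delta w_{k-1})^2.$$
Since $\sum_{k\le K}j_k=w_K-\tau$, summation gives
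$$\langle\delta\Phi_K,\delta(\tau,x)\rangle\ge-(\delta w_K-\delta\tau)\delta\tau+\tfrac12(\delta w_K)^2-\tfrac12(\delta\tau)^2=\tfrac12(\delta w_K-\delta\tau)^2.$$
Thus $\Phi_K$ is monotone.

The sequence $\{w_k\}$ is nondecreasing, and $w_k\ge v_k$. Put $M_K=\sup_{k\ge K}|v_k|$, so that $w_K\ge-M_K$. If $k>K$ and $j_k>0$, then $w_k=2v_k-w_{k-1}\le3M_K$. Hence
$$\sum_{k>K}j_k\le4M_K.$$
As $M_K\to0$ uniformly on compact sets, $\Phi$ is well defined and $\Phi_K\to\Phi$ uniformly on compact sets. So $\Phi$ is continuous and monotone, and Lemma 2.3(i) gives maximality.

We have $\Phi(\tau,x)=0$ exactly when every $j_k$ vanishes, which proves (i). Put $\Sigma=\sum_kj_k$. Since $v_k\le w_k\le\tau+\Sigma$, the point $(\tau+\Sigma,x)$ is a zero of $\Phi$. This proves (ii).

For (iii), let $(\tau,x)=J_\zeta^\Phi y$. Then $(2J^\Phi_\zeta-I)y=(\tau,x)-\zeta\Phi(\tau,x)$. The first coordinate of this point is at least $\tau+\Sigma$, and its numbers $v_k$ are at most $v_k(x)$. By (i) it is a zero. Lemma 2.3(ii) shows that $2J_\zeta^\Phi-I$ is nonexpansive and fixes every zero. ∎

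The next lemma shows that a resolvent cannot see past the first unexplored direction, provided that this direction has enough mass.

**Lemma 4.2.** *If $\langle x,e_l\rangle=0$ for all $l\ge k$ and $0<2\zeta\le m_k$, then $J_\zeta^\Phi(\tau,x)=J_\zeta^{\Phi_k}(\tau,x)$.*

*Proof.* Let $(\tau^+,x^+)=J_\zeta^{\Phi_k}(\tau,x)$, and evaluate (4.1) at this point. From
$$x^+=x-\zeta\sum_{l\le k}\frac{j_l}{\sqrt{m_l}}e_l$$
we get $v_k=a_k-\zeta j_k/m_k\ge a_k-j_k/2$, and $v_l=a_l$ for $l>k$. Therefore
$$j_k\ge2(v_k-w_{k-1})\ge2a_k-j_k-2w_{k-1},$$
that is, $w_k\ge a_k$. For $l>k$ it follows that $v_l=a_l\le a_k\le w_{l-1}$, so $j_l=0$. Thus $\Phi$ and $\Phi_k$ agree at $(\tau^+,x^+)$, which proves the assertion. ∎

For $\kappa\ge1$ and $D>0$, consider the problem with data
$$F_1=0,\qquad F_2=\Phi,\qquad B(\tau,x)=(\tau/\kappa,x),\qquad f(t)=ct-(\mu D,0). \tag{4.3}$$
Here $\|B\|=1$ and $\|B^{-1}\|=\kappa$. By Lemma 4.1(ii), the problem is $(\kappa,1)$-regular. Since $f(t)-t=\mu((-D,0)-t)$, its viscosity-selected solution is $z=P_\Omega(-D,0)$.

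**Lemma 4.3.** *Fix $\kappa$, $D$, $c$, the levels $\{a_k\}$ and a deterministic method. Let $\zeta_k$ be the parameter of its $k$-th call, with $\zeta_k=0$ if no resolvent is called. Let $t^{(n)}$ be its output after $n$ calls. Suppose that a mass $m_k\ge\max\{1,2\zeta_k\}$ is selected when the $k$-th call is posed. If the run is finite, let the remaining masses be any numbers that are at least $1$.*

*Then the calls can be answered, and $\{e_k\}$ chosen, so that all answers are correct for (4.3). If also $\sum_km_ka_k\le\kappa D$, then*
$$\|z\|^2=\sum_{k\ge1}m_ka_k^2,\qquad\|t^{(n)}-z\|^2\ge\sum_{k>n}m_ka_k^2. \tag{4.4}$$

*Proof.* When the $k$-th call is posed, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$, to the $\ell^2$-components of the arguments of calls $1,\dots,k$, and to those of all earlier outputs. Answer a call to the resolvent of $F_2$ by using $\Phi_k$, which is now determined. Answer any other call from (4.3). If the run ends, choose the remaining $e_k$ orthogonal to all arguments and outputs. By Lemma 4.2, every answer is correct.

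Put $x^*=-\sum_ka_k\sqrt{m_k}\,e_k$. The series converges because $\sum m_ka_k^2\le a_1\kappa D$. Since $v_k(x^*)=0$ for all $k$, we have $(0,x^*)\in\Omega$.

Let $(\tau,x)\in\Omega$. Then $v_k(x)\le\tau/\kappa$ for all $k$, and $\tau\ge0$ because $v_k(x)\to0$. Hence
$$\big\langle(-D,0)-(0,x^*),\,(\tau,x)-(0,x^*)\big\rangle=-D\tau+\sum_km_ka_kv_k(x)\le0.$$
So $z=(0,x^*)$. The $\ell^2$-component of $t^{(n)}$ is orthogonal to $e_k$ for $k>n$, and (4.4) follows. ∎

**Theorem 4.4.** *Let $c\in[0,1)$, and consider a deterministic method whose resolvent parameters never exceed some $\bar\zeta\ge1$. There is a $(1,1)$-regular problem with $F_1=0$, $B=I$ and a $c$-contraction $f$, on which the output after $n$ calls satisfies*
$$\|t^{(n)}-z\|\ge\frac1{\sqrt{2n}\,\ln^2(2n+1)}\qquad\forall n\ge1.$$
*On this problem, $(2J_1^{F_2}-I)t$ solves (1.1) for every $t$.*

*Proof.* If the method stops, we keep repeating its last output. Apply Lemma 4.3 with
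$$\kappa=1,\qquad m_k=2\bar\zeta,\qquad a_k=\frac1{k\ln^2(k+1)},\qquad D=2\bar\zeta\sum_ka_k.$$
Then $\sum_{k>n}m_ka_k^2\ge2na_{2n}^2$, which gives the bound. The last assertion is Lemma 4.1(iii). ∎

Algorithms 3–6 of [22] use a fixed $\zeta$ and a bounded number of calls per iteration. Theorem 4.4 therefore applies to them, for every deterministic black-box rule for choosing their parameters and auxiliary directions.

### 4.2. THE MINIMAX ERROR

Let $\mathcal P(\kappa,\nu,c,R)$ be the class of $(\kappa,\nu)$-regular problems on $\mathcal H$ with $\|B\|\le1$, a $c$-contraction $f$, $\|z\|\le R$ and $\|f(z)-z\|\le R$.

In the next two proofs, $f$ is as in (4.3) with $D=R/(2\mu)$. Then $\|z\|\le R/2$ implies $\|f(z)-z\|\le R$. By adding calls to $f$, we may assume that exactly $n$ calls are made.

**Proposition 4.5.** *Let $\kappa\ge1$, $\nu>0$, $n\ge1$ and $S\ge\nu n$. Every $(n,S)$-method has, on some problem in $\mathcal P(\kappa,\nu,c,R)$, an error of at least*
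$$\frac R8\min\Big\{1,\frac\kappa\mu\sqrt{\frac\nu S}\Big\}.$$

*Proof.* Replacing $F$ by $\nu F$ changes $\nu$ to $1$ and divides the resolvent parameters by $\nu$. So assume that $\nu=1$. Put
$$a=\min\Big\{\frac{\kappa D}{8S},\frac R{\sqrt{32S}}\Big\},\qquad a_1=\dots=a_{n+1}=a,\qquad a_k=0\quad(k>n+1).$$
In Lemma 4.3 take $m_k=2\max\{1,\zeta_k\}$ for $k\le n$, and $m_k=4S$ for $k>n$. Then $\sum_{k\le n+1}m_k\le2(n+S)+4S\le8S$. Hence $\sum m_ka_k\le\kappa D$ and $\|z\|\le R/2$, so the problem belongs to the class. By (4.4), the error is at least
$$2a\sqrt S=\min\Big\{\frac{\kappa R}{8\mu\sqrt S},\frac R{\sqrt8}\Big\}.\qquad∎$$

**Proposition 4.6.** *Let $\kappa\ge2$ and $n\ge1$. Every deterministic method making at most $n$ calls has, on some split feasibility problem in $\mathcal P(\kappa,0,c,R)$, an error of at least*
$$\frac R{23}\min\Big\{1,\frac\kappa{\mu n}\Big\}.$$

*Proof.* Put $N=2n$, $\varrho=\min\{R/2,\ \kappa R/(16\mu n)\}$ and $a=\varrho/\sqrt N$. Given two orthonormal systems $\{e_k\}_{k=1}^N$ and $\{e'_k\}_{k=1}^N$ in $\ell^2$, set $e_0=0$ and
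$$Mx=\frac12\sum_{k=1}^N\langle x,e_k-e_{k-1}\rangle e_k',\qquad b=\frac a2e_1'.$$
Take
$$F_1=0,\qquad F_2=N_Q,\qquad Q=\{(\tau,y):\|y-b\|\le\tau\},\qquad B(\tau,x)=(2\tau/\kappa,Mx).$$
Then $\|B\|\le1$ and $\Omega=\{(\tau,x):\|Mx-b\|\le2\tau/\kappa\}$. Increasing $\tau$ until $\Omega$ is reached shows that
$$\operatorname{dist}((\tau,x),\Omega)\le\frac\kappa2\Big(\|Mx-b\|-\frac{2\tau}\kappa\Big)_+\le\frac\kappa{\sqrt2}\operatorname{dist}(B(\tau,x),Q).$$
Thus the problem is $(\kappa,0)$-regular.

Let $x^*=a\sum_ke_k$ and $v=2a\sum_k(N+1-k)e_k'$. Then $Mx^*=b$, $M^*v=x^*$, $\|x^*\|=\varrho$ and $\|v\|\le2N\varrho\le\kappa D/2$. For $(\tau,x)\in\Omega$,
$$\big\langle(-D,0)-(0,x^*),\,(\tau,x)-(0,x^*)\big\rangle=-D\tau-\langle v,Mx-b\rangle\le0.$$
Hence $z=(0,x^*)$, and the problem belongs to the class.

It remains to choose the two systems. Fix $e_1'$ in advance, which determines $Q$. At the $k$-th call, extend the systems by vectors $e_k$ and $e'_{k+1}$ orthogonal to the $\ell^2$-components of the arguments of calls $1,\dots,k$. At the end, complete the systems by vectors orthogonal to all arguments and to the output.

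For the $\ell^2$-component $x$ of the $k$-th argument, $Mx$ and $M^*x$ involve only the vectors $e_l,e_l'$ with $l\le k$. So each call can be answered when it is posed. The output is orthogonal to $(0,e_l)$ for $n<l\le2n$. Its error is therefore at least $a\sqrt n=\varrho/\sqrt2$, and $16\sqrt2<23$. ∎

We can now prove the main result.

**Theorem 4.7.** *Let $\kappa\ge2$, $\nu>0$, $c\in[0,1)$, $R>0$, $n\ge1$ and $S\ge\nu n$. Let $\mathcal E(n,S)$ be the infimum, over all deterministic $(n,S)$-methods, of the worst-case distance from the output to $z$ on $\mathcal P(\kappa,\nu,c,R)$. Put*
$$\Theta=\min\Big\{1,\ \frac\kappa{1-c}\Big(\frac1n+\sqrt{\frac\nu S}\Big)\Big\}.$$
*Then*
$$\frac{R\,\Theta}{46}\le\mathcal E(n,S)\le1200\,R\,\Theta.$$

*Proof.* The lower bound follows from Propositions 4.5 and 4.6, since $\mathcal P(\kappa,0,c,R)\subset\mathcal P(\kappa,\nu,c,R)$.

If $\Theta=1$ or $n<8$, then $\Theta\ge2/7$, and the output $0$ has error at most $R$. Otherwise, run $N=\lfloor n/8\rfloor\ge n/15$ iterations of Algorithm 1 with
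$$t_0=0,\qquad\eta=\nu,\qquad\zeta_k=\frac S{2N}\ge4\nu.$$
This is an $(n,S)$-method. Since $L\le\sqrt2$ and $16\le4\kappa^2$, estimate (3.7) gives
$$\|t_N-z\|\le\frac{34\kappa R}{\mu N}\Big(5+\frac{8\nu N^2}S\Big)^{1/2}\le\frac{1200\,\kappa R}\mu\Big(\frac1n+\sqrt{\frac\nu S}\Big).\qquad∎$$

For fixed class parameters, a worst-case error $O(1/n)$ thus requires $S$ to be at least of order $n^2$. If $\zeta_k=O(k^\gamma)$, then $S=O(n^{1+\gamma})$, so the exponents stated after Theorem 3.5 are optimal among deterministic methods.

## 5. APPLICATIONS

### 5.1. SPLIT FEASIBILITY PROBLEMS

Let $F_1=N_C$ and $F_2=N_Q$ for closed convex sets $C$ and $Q$. The resolvents are $P_C$ and $P_Q$ for every parameter, and (2.3) holds with $\nu=0$. Take $\eta=1$ and $\zeta_n=2(n+1)^2$, so that $\sum_n1/\zeta_n<1$. Theorems 3.4 and 3.5 give the following.

**Corollary 5.1.** *If $C\cap B^{-1}(Q)\ne\emptyset$, then Algorithm 1 with these parameters converges strongly to $z$. If (2.2) also holds, then*
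$$\|t_n-z\|\le\frac{24L}{(1-c)n}\big(16\|t_0-z\|^2+2\kappa^2\Delta^2\big)^{1/2}.$$

By Proposition 4.6, no deterministic method has a better worst-case order in $n$.

### 5.2. SPLIT MINIMIZATION PROBLEMS

Let $F_i=\partial\psi_i$, where $\psi_1,\psi_2$ are proper, convex and lower semicontinuous, and let $\Omega\ne\emptyset$.

**Corollary 5.2.** *Suppose that (2.2) holds near $z$. Suppose also that, for some $\nu>0$,*
$$\psi_i(y)-\min\psi_i\ge\nu^{-1}\operatorname{dist}(y,\operatorname{argmin}\psi_i)^2$$
*near $z$ for $i=1$ and near $Bz$ for $i=2$. Then Algorithm 1 with $\zeta_n=2\eta(n+1)^2$ satisfies $\|t_n-z\|=O(1/n)$.*

*Proof.* If $b\in\partial\psi_i(y)$, then $\psi_i(y)-\min\psi_i\le\|b\|\operatorname{dist}(y,\operatorname{argmin}\psi_i)$. Hence (2.3) holds near $Az$, and Theorem 3.5 applies. ∎

### 5.3. NEAREST FIXED POINTS

A nonexpansive retraction is a nonexpansive mapping $T$ with $T^2=T$. One evaluation of it gives a fixed point. Finding the nearest fixed point is much harder.

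**Corollary 5.3.** *Let $u\in\mathcal H$ and $n\ge1$. For a nonexpansive retraction $T$ of $\mathcal H$, write $z=P_{\operatorname{Fix}T}u$.*

(i) *Halpern's iteration $t_0=u$, $t_{k+1}=\frac1{k+2}u+\frac{k+1}{k+2}Tt_k$ satisfies $\|t_n-z\|\le\|u-z\|/\sqrt{n+1}$.*

(ii) *For every deterministic method that evaluates $T$ at most $n$ times, there is a nonexpansive retraction $T$ with $z\ne u$ on which the error is at least $\|u-z\|/\sqrt{8n+2}$.*

*Proof.* (i) Since $Tt_k\in\operatorname{Fix}T$, we have $\langle u-z,Tt_k-z\rangle\le0$. Hence
$$(k+2)^2\|t_{k+1}-z\|^2\le\|u-z\|^2+(k+1)^2\|t_k-z\|^2,$$
and summation gives the bound.

(ii) After a translation, $u=(-1,0)$. Apply Lemma 4.3 with $c=0$, $\kappa=D=1$ and $m_k=2$, taking $a_k=1/(4n)$ for $k\le2n$ and $a_k=0$ afterwards. By Lemma 4.1(iii), $T=2J_1^\Phi-I$ is a nonexpansive retraction, and evaluating it amounts to one call with parameter $1$. We have $\|u-z\|^2=1+1/(4n)$, while by (4.4) the squared error is at least $1/(8n)$. ∎

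## 6. CONCLUSION

For regular SVIPs in infinite dimensions, under the normalization of Theorem 4.7, formula (1.4) is the optimal deterministic error for the viscosity-selected solution. With bounded resolvent parameters the optimal order is $n^{-1/2}$, whatever acceleration device is used. With sufficiently fast growing parameters it is $n^{-1}$. Algorithm 1 attains both orders.

The model counts a resolvent evaluation as one call for every parameter, although large parameters may be more expensive in practice. We have not determined the minimax error for randomized methods or for $S<\nu n$. The operator (4.2) is not a subdifferential, so we do not claim that the term $\sqrt{\nu/S}$ is necessary for split minimization problems.
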